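# The price of dependence in covariate-assisted two-sample inference

Claude

*Autonomous unpublished manuscript*

**Summary.** The covariate-assisted ranking and screening (CARS) procedure of Cai, Sun and Wang gains power in two-sample multiple testing by pairing each difference of means with an auxiliary sum. Its theory assumes independent features. We determine how much of the gain can be kept when the false discovery rate must be controlled under arbitrary dependence between features. For normal margins with known variances, fixed sample sizes and a growing number but vanishing proportion of signals, we find the first-order signal boundary for every distribution of the null means. Below the boundary, every valid procedure has limiting power at most the nominal level, even on independent data. Above it, an explicit procedure with finite sample validity has power tending to 1, provided that the mean differences are not of smaller order than the boundary and the non-null means satisfy a mild growth condition. If no independence is assumed, the boundary is that of the CARS oracle after the noise variance of the auxiliary statistic has been doubled. With independent balanced batches, at most half a batch of auxiliary information is lost, and exactly that much when the null means are zero. Independence of the two samples does not remove the loss. The least favourable distributions are not jointly Gaussian, but any two features are asymptotically independent under them.

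*Keywords*: Arbitrary dependence; Auxiliary statistic; False discovery rate; Lower bound; Phase diagram; Sparsity

## 1. Introduction

Comparative experiments often measure thousands of features under two conditions in order to find the few whose means differ. Cai *et al.* (2019) showed that power is lost when each feature is summarized by its difference of sample means alone. Their CARS procedure also uses a weighted sum of the two means, which is independent of the difference and informative when both mean vectors are sparse. For independent features and consistently estimated densities, they proved asymptotic control of the false discovery rate (FDR) and asymptotic equivalence to an optimal oracle rule.

Dependence was left as an open issue. In the published discussion, Fan asked how robust CARS is to weak dependence, and Goeman and Solari stressed that its advantage rests on independence. For the differences alone there is a standard remedy: Benjamini and Yekutieli (2001) obtained validity under arbitrary dependence by dividing the level by about $\log m$, where $m$ is the number of tests. Under polynomial sparsity this leaves the required signal strength unchanged to first order. One might expect a similarly cheap correction for CARS.

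This paper shows that there is none, and computes the actual cost. Suppose that each feature is observed once under each condition with unit variance, that the null features have mean $(0,0)$, and that a small proportion $\pi$ have mean $(\mu,0)$. Put $\tau^2=2\log(1/\pi)$. To first order, most signals can be found from the differences alone if $\mu^2>2\tau^2$, and by the CARS oracle if $\mu^2>\tau^2$. We prove that the threshold for procedures that are valid under arbitrary dependence is

$$\mu^2=\tfrac43\,\tau^2. \tag{1.1}$$

This is one case of a formula that covers every distribution of the null means and every division of the measurements into independent batches.

Earlier work on covariates and dependence has mainly given sufficient conditions for validity. Xia *et al.* (2020) obtained asymptotic FDR control in the two-sample problem under weak dependence. Ignatiadis and Huber (2021) allowed arbitrary dependence within independent folds of hypotheses, provided that each null $p$-value is independent of all the covariates in its fold. Oh (2026) used reference data to certify a sufficient Gaussian dependence condition. Another line of work studies how particular procedures behave under dependence (Dobriban, 2026; Lei, 2026; Zhang, 2026). Our lower bound applies to all procedures, and we are not aware of an earlier boundary for covariate-assisted testing under arbitrary dependence.

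Section 2 formulates the problem. Section 3 gives the oracle boundary, the lower bound and a procedure that attains it. Section 4 evaluates the boundary and relates the arguments to earlier work. Section 5 discusses limitations, and the proofs are in Appendix A.

## 2. Two-sample inference with dependent features

### 2.1. The primary and auxiliary statistics

Feature $i$ has $n$ measurements under each condition, collected in

$$Z_i=(X_{i1},\ldots,X_{in},Y_{i1},\ldots,Y_{in})\sim N(\theta_i,I_d),\qquad d=2n,\quad 1\le i\le m .$$

It is *null* if $\theta_i=c\mathbf 1$ for some $c\in\mathbb R$. A *two-sample vector* has the form $\theta(x,y)=(x,\ldots,x,y,\ldots,y)$. The primary and auxiliary statistics of CARS are

$$T_{1i}=(n/2)^{1/2}(\bar X_i-\bar Y_i),\qquad T_{2i}=(n/2)^{1/2}(\bar X_i+\bar Y_i).$$

They are independent normal variables with unit variance. At $\theta(x,y)$ their means are $\Delta=(n/2)^{1/2}(x-y)$ and $\nu=(n/2)^{1/2}(x+y)$.

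### 2.2. Independent batches

A *design* $\mathcal B$ is a partition of $\{1,\ldots,d\}$ into $r$ batches. Let $\mathcal P(\mathcal B)$ consist of all joint distributions of $Z_1,\ldots,Z_m$ such that

(a) $Z_i\sim N(\theta_i,I_d)$ for some fixed $\theta_1,\ldots,\theta_m\in\mathbb R^d$, and

(b) the $r$ arrays $(Z_{i,B}:1\le i\le m)$, $B\in\mathcal B$, are mutually independent.

Dependence between features within a batch is unrestricted and may vary from batch to batch. In the *balanced design*, each batch contains $n/r$ measurements from each condition; the case $r=1$ is arbitrary dependence in the usual sense. In the *separate design*, each of the $2n$ measurements is its own batch. In every design, $T_{1i}$ and $T_{2i}$ remain exactly independent for each $i$.

For $0<\eta\le\frac12$, let $\mathcal P_\eta(\mathcal B)\subset\mathcal P(\mathcal B)$ be the subclass in which each batch has a latent Bernoulli($\eta$) variable, given which its features are independent. All the latent variables equal 0 with probability at least $1-r\eta$. Hence the joint law of any two features is within $3r\eta$ of the product of its margins in total variation.

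### 2.3. Problem formulation

The false discovery proportion, FDP, is the fraction of rejected hypotheses that are null, with $0/0=0$. The FDR is its expectation (Benjamini and Hochberg, 1995). We call a possibly randomized procedure *valid* if its FDR is at most $\alpha\in(0,1)$ throughout $\mathcal P(\mathcal B)$.

Power is evaluated under a *working model* in which the pairs $(\theta_i,Z_i)$ are independent. With probability $1-\pi$, $\theta_i=c\mathbf 1$ with $c\sim H$. With probability $\pi$, $\theta_i\sim G$, where $G$ is supported on two-sample vectors with $x\ne y$. Put

$$s=m\pi,\qquad \tau=\{2\log(1/\pi)\}^{1/2}.$$

The *power* of a procedure is its expected number of true rejections divided by $s$. In asymptotic statements $n$, $\mathcal B$ and $\alpha$ are fixed, whereas $\pi$, $H$ and $G$ may vary with $m$ subject to the following condition.

*Condition 1.* $\pi\to0$, $s\to\infty$, and $G(|\theta|\le\Lambda)\to1$ for some $\Lambda\ge1$ with $\log\Lambda=o(\tau^2)$.

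Here $|\cdot|$ is the Euclidean norm. Nothing is assumed about $H$.

## 3. Oracle and attainable boundaries

### 3.1. The oracle boundary

Under the working model the marginal FDR is the expected number of false rejections divided by the expected number of rejections. The CARS oracle is the most powerful rule that rejects when $(T_{1i},T_{2i})$ lies in a fixed set and has marginal FDR at most $\alpha$. It thresholds the posterior null probability (Cai *et al.*, 2019, theorems 1 and 3). Its power is governed by

$$D(z)=\Big[-2\log\int\exp(-|z-c\mathbf 1|^2/2)\,H(\mathrm dc)\Big]^{1/2},\qquad z\in\mathbb R^d. \tag{3.1}$$

For a two-sample vector, $D(\theta)^2=\Delta^2+F(\nu)$, where

$$F(t)=-2\log\int\exp\{-(t-c\sqrt d)^2/2\}\,H(\mathrm dc).$$

We call $F(\nu)$ the *auxiliary information*.

**Theorem 1.** Under condition 1, for each fixed $\gamma\in(0,1)$, the power of the oracle lies between $G\{D(\theta)\ge(1+\gamma)\tau\}-o(1)$ and $G\{D(\theta)\ge(1-\gamma)\tau\}+o(1)$.

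This elementary result is the bivariate counterpart of the familiar boundary $|\Delta|=\tau$ for the primary statistics (Arias-Castro and Chen, 2017; Abraham *et al.*, 2024).

### 3.2. A lower bound for all valid procedures

We first explain the obstruction informally, for $r=1$ and $H=\delta_0$. About $m\exp(-\nu^2/8)$ null pairs $(T_{1i},T_{2i})$ fall near $(0,\nu/2)$. A small fraction of them could instead be null features whose *mean* is $(0,\nu/2)$. Under independence the Gaussian tails of such a group would reveal it. Under dependence, most of its tail observations can be confined to a rare latent state, while those near $(\Delta,\nu)$ still occur in the usual state. The group then places about $m\exp(-\Delta^2/2-\nu^2/4)$ null features near $(\Delta,\nu)$. These can account for all $s$ signals unless $\Delta^2+\nu^2/2>\tau^2$.

With several batches, the hidden group also produces features that deviate in some batches only, and these must be concealed as well. For a union of batches $S$ and $b\in\mathbb R$, let $\theta^{S,b}$ be $\theta$ with its coordinates in $S$ replaced by $b$. Define

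$$A_S(\theta,b)=\{D(\theta^{S,b})^2+|\theta-\theta^{S,b}|^2\}^{1/2},\qquad
D_{\mathcal B}(\theta)=\inf_{b\in\mathbb R}\ \max_{S:\,\theta^{S,b}\ne\theta}A_S(\theta,b). \tag{3.2}$$

**Theorem 2.** There is a constant $C$, depending only on $n$, with the following property. For all $m$, $\mathcal B$, $H$, $G$ and $\pi,\eta\in(0,\frac12]$, every procedure satisfies

$$\text{power}\le G\big[D_{\mathcal B}(\theta)\ge\tau-C\{\log(1/\eta)\}^{1/2}\big]+(1-\eta)^{-r}\sup_{P\in\mathcal P_\eta(\mathcal B)}\mathrm{FDR}_P+\eta+s^{-1/2}. \tag{3.3}$$

The procedure may depend on $\pi$, $H$ and $G$.

*Remark 1.* As in Benjamini and Yekutieli (2001), our notion of validity does not rely on the form of the alternatives. When $n>1$, the proof uses an expected number of at most $\eta s$ non-null features whose means need not be two-sample vectors. This issue does not arise for $n=1$. It also disappears if $s\to\infty$, $\log s=o(\tau^2)$ and $G$ is supported on $\{D_{\mathcal B}\le(1-\gamma)\tau\}$ for a fixed $\gamma>0$. In that case, validity under the global null alone forces the probability of any rejection to be at most $\alpha+o(1)$.

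### 3.3. A data-driven procedure that attains the bound

We divide the sample space into cells and bound the number of nulls in each. For $z\in\mathbb Z^d$, let $N(z)$ count the $Z_i$ in $z+[-\frac12,\frac12)^d$. For $j\in\mathbb Z$ put

$$\alpha_{z,j}=\frac{\alpha\,2^{-r-2}}{4(1+j^2)}\prod_{l=1}^d\frac1{4(1+z_l^2)},\qquad K_{z,j}=\tfrac12+\{2\log(2d/\alpha_{z,j})\}^{1/2}.$$

For a non-empty union of batches $S$, define

$$N_S(z,j)=\#\{i:\ Z_{il}-z_l\in[-\tfrac12,\tfrac12)\text{ for }l\notin S,\ \ |Z_{il}-j|\le K_{z,j}\text{ for }l\in S\},$$

$$p_S(z,j)=\exp\{-(|z_S-j\mathbf 1|-\sqrt d)_+^2/2\},$$

and let

$$U(z)=\sum_{j\in\mathbb Z}\frac2{\alpha_{z,j}}\min_S\{N_S(z,j)\,p_S(z,j)\}. \tag{3.4}$$

Only finitely many terms of this sum are non-zero.

> *Procedure 1.* Reject all hypotheses in the cells for which $U(z)\le\alpha N(z)/2$.

The procedure does not use $\pi$, $H$ or $G$.

**Theorem 3.**

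(a) For every $m$ and every $P\in\mathcal P(\mathcal B)$, procedure 1 satisfies $P(\mathrm{FDP}>\alpha/2)\le\alpha/2$. In particular it is valid.

(b) Under condition 1, for each fixed $\gamma\in(0,1)$, its power is at least
$$G\{D_{\mathcal B}(\theta)\ge(1+\gamma)\tau,\ |\Delta|\ge\gamma\tau\}-o(1).$$

Theorems 2 and 3 immediately identify $D_{\mathcal B}(\theta)=\tau$ as the boundary.

**Corollary 1.** Assume condition 1 and fix $\gamma\in(0,1)$.

(a) If $G\{D_{\mathcal B}\ge(1+\gamma)\tau,\ |\Delta|\ge\gamma\tau\}\to1$, the power of procedure 1 tends to 1.

(b) If $G\{D_{\mathcal B}\le(1-\gamma)\tau\}\to1$, every valid procedure has power at most $\alpha+o(1)$. Moreover, any procedure whose power tends to 1 has worst-case FDR tending to 1 over $\mathcal P_\eta(\mathcal B)$, whenever $\eta\to0$ and $\log(1/\eta)=o(\tau^2)$.

The value $\alpha$ in part (b) cannot be lowered, because rejecting everything with probability $\alpha$ is valid.

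## 4. Explicit boundaries and connections with existing work

### 4.1. Balanced designs: the loss of half a batch

**Theorem 4.** Consider the balanced design with $r$ batches and a non-null two-sample vector $\theta$.

(a) For every $H$,
$$D_{\mathcal B}(\theta)^2\ge\Delta^2+\Big(1-\frac1{2r}\Big)F(\nu).$$
Equality holds if $H=\delta_0$, in which case $F(\nu)=\nu^2$.

(b) If $r=1$, then $\tilde D(\theta)\le D_{\mathcal B}(\theta)\le\tilde D(\theta)+2$ for every $H$, where
$$\tilde D(\theta)^2=\Delta^2-2\log\int\exp\{-(\nu-c\sqrt d)^2/4\}\,H(\mathrm dc).$$

Thus the primary statistic keeps the information of all $r$ batches, whereas in the worst case the auxiliary statistic keeps that of $r-\frac12$ batches. Taking $r=n=1$ and $\Delta^2=\nu^2=\mu^2/2$ gives equation (1.1).

The quantity $\tilde D$ is what $D$ becomes when $T_{2i}$ is replaced by $(T_{2i}+\xi_i)/\sqrt2$, with independent standard normal $\xi_i$. At the level of the boundary, arbitrary dependence is therefore *equivalent to doubling the noise variance of the auxiliary statistic*, whatever the distribution of the null means.

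*Remark 2.* With unequal sample sizes or known unequal variances, the standardized CARS pair is still $N\{(\Delta,\nu),I_2\}$, with $\Delta=0$ under the null. After a rotation this is the case $n=r=1$, so the results for one batch apply to procedures based on those pairs.

### 4.2. Independent samples with sparse means

We now take both mean vectors to be sparse. Fix $\kappa\in(0,1)$ and $a>0$, and suppose that

$$H(\mathbb R\setminus\{0\})\le\pi^\kappa,\qquad G=\delta_{\theta(\mu,0)},\qquad n\mu^2=a\tau^2. \tag{4.1}$$

Call $a^*$ the *critical value* of a design if two statements hold. For $a>a^*$, procedure 1 has power tending to 1 uniformly over these $H$. For $a<a^*$, some sequence of such $H$ limits every valid procedure to power $\alpha+o(1)$. The critical value of the oracle is defined likewise, with limiting powers 1 and 0.

**Theorem 5.** Suppose that $\pi\to0$ and $s\to\infty$ in model (4.1).

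(a) The critical value is $\max\{1,2(1-\kappa)\}$ for the oracle, and $\max\{\frac43,2(1-\kappa)\}$ for the design with one batch.

(b) For $n=1$ and the separate design, so that the two samples are independent, the critical value is
$$a^*=\begin{cases}2(1-\kappa),&0<\kappa\le1/3,\\ 4/3,&1/3\le\kappa\le13/24,\\ \{\sqrt{2\kappa-1}+\sqrt{4-6\kappa}\}^2,&13/24\le\kappa\le4/7,\\ 3(1-\kappa),&4/7\le\kappa\le2/3,\\ 1,&2/3\le\kappa<1.\end{cases}$$

(c) Take the separate design with any fixed $n$, let $\kappa=\frac12$ and let $1<a\le1+1/\{4n(n+1)\}$. For a suitable sequence $H$, the oracle has power tending to 1 and every valid procedure has power at most $\alpha+o(1)$.

In part (b) there is a loss exactly when $\frac13<\kappa<\frac23$. For $\kappa\le13/24$, knowing that the samples are independent does not improve the critical value at all.

### 4.3. Connections with existing work

Cai *et al.* (2019) constructed the auxiliary statistic to be independent of the primary statistic of the same feature. Ignatiadis and Huber (2021) required independence from the covariates of other features too. The first property holds throughout $\mathcal P(\mathcal B)$, so our results show that it cannot by itself support the oracle boundary. Nor is it enough for all pairs of features to be nearly independent: when $\pi$ is a fixed negative power of $m$, corollary 1 allows $\eta$ to be any negative power of $\log m$.

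The proofs build on several known ideas. Joint laws with prescribed margins were used by Hommel (1983) and Guo and Rao (2008) to show that the harmonic correction is sharp. Roquain and Verzelen (2022) proved that an oracle cannot always be mimicked when the null distribution is unknown, by giving the same data two explanations. We also use two explanations, but keep every margin exactly normal with known variance and alter only the means and the dependence. Procedure 1 follows the principle of Berger and Boos (1994) of first confining the nuisance parameter to a confidence set. Ignatiadis *et al.* (2024) applied that principle to the empirical distribution of many nuisance parameters. The new ingredients here are the decomposition in Appendix A.2, the partial counts in equation (3.4), and the fact that both lead to formula (3.2).

## 5. Discussion

The gain from an internally constructed covariate is only partly robust to dependence, and $D_{\mathcal B}$ measures the robust part. Several questions remain.

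(a) *Which restrictions remove the loss?* Theorem 2 uses non-Gaussian joint laws whose form can differ between batches. It gives no lower bound for procedures that assume joint normality or identically distributed batches. Theorem 3 remains true under these restrictions.

(b) *Can the boundary be attained with practical constants?* Procedure 1 is designed to prove sharpness. Its constants are large, and we make no claim about its power at moderate $m$. The second-order behaviour is open, as is attainability when $|\Delta|=o(\tau)$.

(c) *What happens with unknown variances?* A hidden group could then differ in scale as well as in location, and formula (3.2) would need to be changed.

## Appendix A: Proofs of main theorems

Write $\phi_v$ for the $N(v,I)$ density in any dimension, and $f_0=\int\phi_{c\mathbf 1}H(\mathrm dc)$. Then $f_0=\phi_0(0)\exp(-D^2/2)$. We use the bound $P(|\xi|>t)\le\exp(-t^2/2)$ for standard normal $\xi$. The following lemma is an integrated form of a standard bound on the score of a normal mixture (see Jiang and Zhang (2009)).

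**Lemma 1.** For $t\ge0$,
$$\int\exp\{-(|z-c\mathbf 1|+t)^2/2\}\,H(\mathrm dc)\ge\exp[-\{D(z)+t\}^2/2].$$
Consequently $D$ is 1-Lipschitz.

*Proof.* Put $W=|z-c\mathbf 1|$ and let $\tilde E$ denote expectation under $H$ tilted by $\exp(-W^2/2)$. Then $\tilde E\exp(W^2/2)=\exp\{D(z)^2/2\}$, so $\tilde EW\le D(z)$ by Jensen's inequality. The integral equals $\exp\{-D(z)^2/2\}\,\tilde E\exp(-tW-t^2/2)$, and Jensen's inequality gives the bound. Taking $t=|z-z'|$ gives $D(z')\le D(z)+|z-z'|$. ∎

### A.1. Proof of theorem 1

Identify $(\Delta,\nu)$ with the corresponding two-sample vector. This map is an isometry, and the null density of $(T_1,T_2)$ is $\phi_0(0)\exp(-D^2/2)$ in the plane. Denote this null law by $P_0$.

A rejection region $\mathcal R$ with marginal FDR at most $\alpha$ has $P_0(\mathcal R)=O(\pi)$. Suppose that $D(\theta)<(1-\gamma)\tau$. On the disc of radius $\gamma\tau/2$ about $\theta$, lemma 1 shows that the ratio of $\phi_\theta$ to the null density is at most $\exp\{(1-\gamma/2)^2\tau^2/2\}=o(1/\pi)$. The disc has probability $1-o(1)$ under $\phi_\theta$. Hence $\int_{\mathcal R}\phi_\theta=o(1)$ uniformly, which proves the upper bound.

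For the lower bound take $\mathcal R=\{t:D(t)\ge(1+\gamma/2)\tau,\ |t|\le\Lambda+\tau\}$. Its area is at most $\exp\{o(\tau^2)\}$, so $P_0(\mathcal R)=o(\pi)$. By lemma 1 its power is at least $G\{D\ge(1+\gamma)\tau\}-o(1)$. Along any subsequence on which this quantity is bounded away from 0, the marginal FDR of $\mathcal R$ tends to 0, so the oracle is eventually at least as powerful. Along subsequences on which it tends to 0 there is nothing to prove. ∎

### A.2. Proof of theorem 2

We decompose the working density exactly into slightly thinned normal densities, almost all of which have null means. Put

$$\epsilon=\eta/(2d),\qquad M=\lceil\{32\log(1/\epsilon)\}^{1/2}\rceil,\qquad\rho=M\sqrt d.$$

Let $\psi_v$ equal $\phi_v$ on the cube $\{z:\max_l|z_l-v_l|\le M\}$ and 0 elsewhere. In dimension $k$ its integral is at least $(1-\epsilon)^k$.

A *piece with centre $v$* is a function

$$g(z)=L\,\phi_v(z)\prod_{B\in\mathcal B}w_B(z_B),\qquad L>0,\quad0\le w_B\le1,\quad\int g\ge(1-\eta)L.$$

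Let $\mathcal C$ be the cone of non-negative mixtures of pieces, and let $\mathcal C_0$ be the subcone that uses only centres in $\mathbb R\mathbf 1$. We check the mass condition by using $(1+\epsilon)^{-1}\ge1-\epsilon$ and $(1-\epsilon)^{2d}\ge1-\eta$.

#### A.2.1. Removing null mass

**Lemma 2.** If $p\in\mathbb R^d$ and $0\le\lambda\le\epsilon^r\exp[-\{D(p)+\rho\}^2/2]$, then $f_0-\lambda\psi_p\in\mathcal C_0$.

*Proof.* Fix $c$ and put $k(c)=\exp\{-(|p-c\mathbf 1|+\rho)^2/2\}$. The function $h=k(c)\psi_p/\phi_{c\mathbf 1}$ is at most 1 and factorizes over batches. We can therefore write $h=\prod_Bh_B(z_B)$ with $0\le h_B\le1$.

Let the signs $(\sigma_B)$ be uniformly distributed subject to $\prod_B\sigma_B=-1$. Every non-empty proper subproduct has mean 0, so

$$E_\sigma\Big\{\phi_{c\mathbf 1}\prod_B(1+\epsilon\sigma_Bh_B)\Big\}=\phi_{c\mathbf 1}-\epsilon^rk(c)\psi_p .$$

Each function in braces is a piece with centre $c\mathbf 1$ and $L=(1+\epsilon)^r$, since its integral is at least $(1-\epsilon)^r$. Integrating over $H$ proves the claim for $\lambda=\epsilon^r\int k\,\mathrm dH$. As $f_0\in\mathcal C_0$, convexity gives it for all smaller $\lambda\ge0$. Lemma 1 completes the proof. ∎

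#### A.2.2. Inserting spurious signals

**Lemma 3.** Let $\theta$ be non-null, let $b\in\mathbb R$, and let $A$ be the maximum in equation (3.2). If $0\le\lambda\le(\epsilon^2/2)^r\exp\{-(A+2\rho)^2/2\}$, then $f_0+\lambda\psi_\theta\in\mathcal C_0$.

*Proof.* Call $B$ active if $\theta_B\ne b\mathbf 1$. For such a batch, of size $d_B$, put

$$q_B=\epsilon\exp\{-(|\theta_B-b\mathbf 1|+M\sqrt{d_B})^2/2\}.$$

Then $q_B\psi_{\theta_B}\le\epsilon\phi_{b\mathbf 1}$ on $\mathbb R^B$. Hence

$$\prod_{B\text{ active}}(\psi_{b\mathbf 1}+q_B\psi_{\theta_B})(z_B)\prod_{B\text{ inactive}}\psi_{b\mathbf 1}(z_B)$$

is a piece with centre $b\mathbf 1$, with $L=(1+\epsilon)^r$ and integral at least $(1-\epsilon)^d$. Dividing by $\prod q_B$ and expanding gives

$$g=\psi_\theta+\sum_Sq_S^{-1}\psi_{\theta^{S,b}}\in\mathcal C_0,\qquad q_S=\prod_{B\subset S}q_B,$$

where $S$ runs over the $J<2^r$ non-empty unions of active batches. Minkowski's inequality gives

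$$q_S\ge\epsilon^r\exp\{-(|\theta-\theta^{S,b}|+\rho)^2/2\},$$

$$\{D(\theta^{S,b})+\rho\}^2+(|\theta-\theta^{S,b}|+\rho)^2\le(A+2\rho)^2.$$

Thus $2^r\lambda/q_S$ satisfies the bound of lemma 2 at $p=\theta^{S,b}$. Every term on the right-hand side of

$$f_0+\lambda\psi_\theta=\lambda g+2^{-r}\sum_S(f_0-2^r\lambda q_S^{-1}\psi_{\theta^{S,b}})+(1-2^{-r}J)f_0$$

therefore belongs to $\mathcal C_0$. ∎

#### A.2.3. The tails of the signals

**Lemma 4.** The function $\phi_\theta-(1-\epsilon)^d\psi_\theta$ belongs to $\mathcal C$ and has integral at most $\eta$.

*Proof.* First work in one dimension, with $\phi=\phi_0$ and $\psi=\psi_0$. Call $g$ *good* if $0\le g\le L\phi_v$ and $\int g\ge(1-\epsilon)L$ for some $L>0$ and $v$. We show that

$$\chi=\phi-(1-\epsilon)\psi=\epsilon\phi+(1-\epsilon)\phi\,\mathbb I(|z|>M)$$

is a sum of good functions. For integers $j\ge M$ put

$$t_j=(1-\epsilon)\phi\,\mathbb I(j<z\le j+1),\qquad g_j=e^{-3j^2/8}\phi_{j/2}\,\mathbb I(j/4\le z\le3j/4),$$

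and define $t_{-j}$ and $g_{-j}$ by reflection. Since $\phi_{j/2}(z)/\phi(z)=\exp(jz/2-j^2/8)$,

$$g_j+t_j\le e^{-3j^2/8}\phi_{j/2},\qquad g_j\le e^{-j^2/8}\phi .$$

Also $\int g_j\ge e^{-3j^2/8}(1-e^{-j^2/32})\ge(1-\epsilon)e^{-3j^2/8}$, so $g_j+t_j$ is good. The functions with positive and negative indices have disjoint supports, and $M\ge3$. Therefore

$$\sum_{|j|\ge M}g_j\le2e^{-M^2/8}\phi\le2\epsilon^4\phi\le\epsilon^2\phi.$$

It follows that $\epsilon\phi-\sum g_j$ is good, and $\chi=(\epsilon\phi-\sum g_j)+\sum(g_j+t_j)$ is the required sum.

The function $\psi$ is also good, and a product of $d$ good functions of separate coordinates is a piece. Expanding $\phi_\theta(z)=\prod_l\{(1-\epsilon)\psi+\chi\}(z_l-\theta_l)$ proves membership of $\mathcal C$. The integral is at most $1-(1-\epsilon)^{2d}\le\eta$. ∎

#### A.2.4. The least favourable distributions

Put $\ell=[2\log\{2(2/\epsilon^2)^r\}]^{1/2}$, and choose $C=C(n)$ so that $2\rho+\ell\le C\{\log(1/\eta)\}^{1/2}$ for all $\eta\le\frac12$. Let $\Theta_0$ be the set on which $D_{\mathcal B}(\theta)<\tau-C\{\log(1/\eta)\}^{1/2}$.

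For $\theta=\theta(x,y)\in\Theta_0$, choose $b$ so that the maximum $A$ in equation (3.2) satisfies $A+2\rho+\ell<\tau$. That maximum is continuous in $b$ outside $\{x,y\}$, so $b$ can be chosen measurably from $\mathbb Q\cup\{x,y\}$. Since $(A+2\rho)^2+\ell^2\le\tau^2$, lemma 3 applies to $\lambda=\pi(1-\epsilon)^d/(1-\pi)\le2e^{-\tau^2/2}$. In the identity

$$(1-\pi)f_0+\pi\phi_\theta=(1-\pi)(f_0+\lambda\psi_\theta)+\pi\{\phi_\theta-(1-\epsilon)^d\psi_\theta\},$$

the first term on the right is thus in $\mathcal C_0$. By lemma 4, the second is in $\mathcal C$ and has mass at most $\pi\eta$. For $\theta\notin\Theta_0$, we regard $\pi\phi_\theta$ as a single piece.

Integrate over $G$ and normalize the pieces. The density $f$ of $Z_i$ under the working model becomes

$$f(z)=\int\prod_Bp_{\omega,B}(z_B)\,\Gamma(\mathrm d\omega),$$

where $\Gamma$ is a probability measure and the $p_{\omega,B}$ are probability densities. The centres $v(\omega)$ satisfy

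$$(1-\eta)p_{\omega,B}\le\phi_{v(\omega)_B},\qquad\Gamma\{v(\omega)\text{ is non-null}\}\le\pi\{G(\Theta_0^c)+\eta\}. \tag{A.1}$$

Hence $p'_{\omega,B}=\{\phi_{v(\omega)_B}-(1-\eta)p_{\omega,B}\}/\eta$ is also a probability density.

Given $\boldsymbol\omega=(\omega_1,\ldots,\omega_m)$, define $P_{\boldsymbol\omega}$ by generating the batches independently as follows. Batch $B$ draws one Bernoulli($\eta$) variable. If it is 0, the $Z_{i,B}$ are drawn independently from $p_{\omega_i,B}$; otherwise they are drawn independently from $p'_{\omega_i,B}$. Then $Z_i\sim N\{v(\omega_i),I_d\}$ exactly, and $P_{\boldsymbol\omega}\in\mathcal P_\eta(\mathcal B)$.

Let $Q$ be the law obtained by drawing the $\omega_i$ independently from $\Gamma$ and conditioning all $r$ Bernoulli variables to be 0. Under $Q$ the data have density $f^{\otimes m}$, as in the working model. With nulls determined by the centres,

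$$E_Q(\mathrm{FDP})\le(1-\eta)^{-r}\sup_{P\in\mathcal P_\eta(\mathcal B)}\mathrm{FDR}_P. \tag{A.2}$$

Let $R$ be the number of rejections and $m'$ the number of non-null centres. We have $\mathrm{FDP}\ge(R-m')_+/(R\vee1)$. Considering the cases $R\le s$ and $R>s$ gives

$$\min(R,s)/s\le m'/s+\mathrm{FDP}. \tag{A.3}$$

Under the working model, the number of true rejections is at most $\min(R,s)+(m_1-s)_+$, where $m_1$ is binomial$(m,\pi)$ and $E(m_1-s)_+\le\sqrt s$. The distribution of $R$ is the same as under $Q$. Taking expectations in inequality (A.3) and using expressions (A.1) and (A.2) proves inequality (3.3). ∎

For remark 1, take $\eta=s^{-2}$. Eventually $G(\Theta_0)=1$, so $Q(m'\ge1)\le s\eta\to0$. When $m'=0$, $P_{\boldsymbol\omega}$ is a global null and $\mathrm{FDP}=\mathbb I(R\ge1)$. Hence $Q(R\ge1)\le s\eta+(1-\eta)^{-r}\alpha$.

### A.3. Proof of theorem 3

#### A.3.1. Proof of part (a)

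Fix $z$, $j$ and $S$. Let $V(z,j)$ count the nulls in cell $z$ whose common mean lies in $[j-\frac12,j+\frac12)$. Let $I$ be the set of nulls with mean in this interval whose coordinates outside $S$ lie in the corresponding intervals of the cell. The set $I$ is independent of the batches in $S$.

Given $I$, each of its members falls in cell $z$ with probability at most $p_S(z,j)$. Each is omitted from $N_S(z,j)$ with probability at most $d\exp\{-(K_{z,j}-\frac12)^2/2\}=\alpha_{z,j}/2$. Markov's inequality, which needs no independence between features, gives

$$P\{V(z,j)>|I|\,p_S(z,j)/\alpha_{z,j}\}\le\alpha_{z,j},\qquad P\{N_S(z,j)<|I|/2\}\le\alpha_{z,j}.$$

Since $\sum_{k\in\mathbb Z}(1+k^2)^{-1}<4$, the sum of these probabilities over $z$, $j$ and $S$ is at most $\alpha/2$. Outside the union of these events, every cell $z$ contains at most $U(z)$ nulls, so $\mathrm{FDP}\le\alpha/2$. Therefore $\mathrm{FDR}\le\alpha$. ∎

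#### A.3.2. Proof of part (b)

Let $\theta=\theta(x,y)$ satisfy $D_{\mathcal B}(\theta)\ge(1+\gamma)\tau$, $|\Delta|\ge\gamma\tau$ and $|\theta|\le\Lambda$. All estimates below are uniform over such $\theta$. Put $\zeta=\gamma/(3\sqrt d)$, so that $|x-y|\ge2\zeta\tau$. We claim that for each $j$ there is a set $S$, depending only on $\theta$, $j$ and $H$, such that

$$|\theta-\theta^{S,j}|\ge\zeta\tau,\qquad A_S(\theta,j)\ge(1+\gamma/2)\tau. \tag{A.4}$$

If $j$ is at distance more than $\zeta\tau$ from both $x$ and $y$, take the maximizer in equation (3.2) at $b=j$. If $|j-x|\le\zeta\tau$, take the maximizer at $b=x$. This set contains a $Y$-coordinate, which gives the first inequality. The second holds because $A_S(\theta,\cdot)$ is $\sqrt{2d}$-Lipschitz, by lemma 1. The case $|j-y|\le\zeta\tau$ is symmetric.

By exchangeability, the power is the probability of rejecting hypothesis 1 given that it is non-null. Condition on $\theta_1=\theta$ and on $Z_1$, and suppose that $|Z_1-\theta|\le\sqrt\tau$; this event has probability $1-o(1)$. Let $z$ be the cell of $Z_1$. We bound the conditional expectation of $U(z)$.

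There are $O(\tau)$ integers $j$ with $|\theta-j\mathbf 1|\le4\tau$. For these, $1/\alpha_{z,j}=\exp\{o(\tau^2)\}$ and $K_{z,j}=o(\tau)$. Choose $S$ as in expression (A.4). The box defining $N_S(z,j)$ has volume $\exp\{o(\tau^2)\}$ and lies within distance $o(\tau)$ of $\theta^{S,j}$. Counting feature 1, the other non-nulls and the nulls separately, we obtain

$$E\,N_S(z,j)\le1+s+m\exp\big[o(\tau^2)-\{D(\theta^{S,j})-o(\tau)\}_+^2/2\big].$$

Also $p_S(z,j)\le\exp[-\{|\theta-\theta^{S,j}|-o(\tau)\}_+^2/2]$. By expression (A.4) and $m=s\exp(\tau^2/2)$, these $j$ contribute at most

$$e^{o(\tau^2)}\big\{s\,e^{-\zeta^2\tau^2/2}+m\,e^{-(1+\gamma/2)^2\tau^2/2}\big\}\le s\,e^{-\zeta^2\tau^2/2+o(\tau^2)}.$$

For the remaining $j$, put $t_j=|\theta-j\mathbf 1|>4\tau$ and take $S=\{1,\ldots,d\}$. For large $\tau$ we have $N_S\le m$, $p_S\le e^{-t_j^2/4}$ and $1/\alpha_{z,j}\le e^{o(\tau^2)}(1+t_j^2)$. Since $t_j\ge|j-x|$, the series $\sum_j(1+t_j^2)e^{-t_j^2/8}$ is uniformly bounded. These terms therefore contribute at most $m\exp\{-2\tau^2+o(\tau^2)\}$.

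Put $s_0=s\exp(-\zeta^2\tau^2/4)$. Markov's inequality shows that $U(z)\le\alpha s_0/2$ with probability $1-o(1)$.

Finally, only $\exp\{o(\tau^2)\}$ cells meet the ball of radius $\Lambda+\sqrt\tau$ about the origin. Those with $N(z)<s_0$ contain at most $s_0\exp\{o(\tau^2)\}=o(s)$ features in total, so ignoring them changes the power by $o(1)$. In each of the other cells, $U(z)\le\alpha s_0/2$ implies rejection. Integrating over $G$ proves the result. ∎

### A.4. Proof of theorem 4

For $z\in\mathbb R^d$ with coordinate average $\bar z$, we have $D(z)^2=|z-\bar z\mathbf 1|^2+F(\bar z\sqrt d)$. Put

$$u=\nu-b\sqrt d,\qquad t=d^{-1/2}\sum_{l\in S}(\theta_l-b).$$

At $z=\theta^{S,b}$ we have $\bar z\sqrt d=\nu-t$ and $|z-\bar z\mathbf 1|^2=\sum_{l\notin S}(\theta_l-b)^2-(u-t)^2$. Since $|\theta-b\mathbf 1|^2=\Delta^2+u^2$, it follows that, in any design,

$$A_S(\theta,b)^2=\Delta^2+F(\nu-t)+t(2u-t). \tag{A.5}$$

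For part (a), every non-empty union of balanced batches is allowed in equation (3.2), because $x\ne y$. A single batch has $t=u/r$. As $\sqrt F$ is 1-Lipschitz, this choice gives

$$A_S^2-\Delta^2\ge\{\sqrt{F(\nu)}-|t|\}_+^2+(2r-1)t^2\ge\{1-1/(2r)\}F(\nu).$$

If $H=\delta_0$, choose $b$ so that $u=\nu/2$. A union of $k$ batches then has $A_S^2=\Delta^2+\{1-k/(2r)\}\nu^2$. This is largest at $k=1$, which proves equality.

For part (b), $t=u$, so $D_{\mathcal B}^2=\Delta^2+\inf_v\{F(v)+(\nu-v)^2\}$. With $c'=c\sqrt d$,

$$e^{-\{F(v)+(\nu-v)^2\}/2}=\int e^{-(\nu-c')^2/4}\,e^{-\{v-(\nu+c')/2\}^2}\,H(\mathrm dc).$$

Dropping the second factor gives $D_{\mathcal B}\ge\tilde D$.

Conversely, put $R=(2\tilde D^2+4\log2)^{1/2}$. The values with $|\nu-c'|\le R$ carry at least half of $\int e^{-(\nu-c')^2/4}H(\mathrm dc)$. Their midpoints $(\nu+c')/2$ are covered by $\lceil R\rceil$ unit intervals. Taking $v$ to be the centre of the interval with the largest contribution gives

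$$D_{\mathcal B}^2\le\tilde D^2+\tfrac12+2\log(2\lceil R\rceil)\le(\tilde D+2)^2.\qquad∎$$

### A.5. Proof of theorem 5

Put $D_*(z)^2=\min\{|z|^2,\ \kappa\tau^2+|z-\bar z\mathbf 1|^2\}$, and define $D_{*,\mathcal B}$ by using $D_*$ in equation (3.2). Every $H$ in model (4.1) satisfies $D^2\ge D_*^2-2\log2$. For

$$H=(1-\pi^\kappa)\delta_0+\pi^\kappa\,\mathrm{Unif}[-\tau^2,\tau^2]$$

we also have $D(z)^2\le D_*(z)^2+O(\log\tau)$ whenever $|z|=O(\tau)$.

By scaling, $D_{*,\mathcal B}(\theta)/\tau$ does not depend on $\tau$, and its infimum can be approached with fixed values of $b/\tau$. By theorem 1 and corollary 1, it therefore suffices to compare $D_*(\theta)$ and $D_{*,\mathcal B}(\theta)$ with $\tau$. Equation (A.5) holds for $D_*$ with $F(t)$ replaced by $\min(t^2,\kappa\tau^2)$, and $\Delta^2=\nu^2=a\tau^2/2$.

#### A.5.1. Proof of part (a)

We have $D_*(\theta)^2/\tau^2=\min(a,\kappa+a/2)$. For one batch,

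$$D_{*,\mathcal B}(\theta)^2=\Delta^2+\inf_u[\min\{(\nu-u)^2,\kappa\tau^2\}+u^2]=\tau^2\min(3a/4,\ \kappa+a/2).$$

Both expressions are strictly increasing in $a$, and the stated critical values follow. ∎

#### A.5.2. Proof of part (b)

Write $b=\beta\mu$. The values of $A_S^2/\tau^2$ are

$$\begin{aligned}
S=\{X,Y\}:&\quad\min\{a(4\beta^2-2\beta+1),\ \kappa+a(2\beta^2-2\beta+1)\},\\
S=\{Y\}:&\quad\min\{a(1+2\beta^2),\ \kappa+a(3\beta^2-2\beta+1)/2\}.
\end{aligned}$$

The value for $S=\{X\}$ is at most $a(2\beta^2-2\beta+1)$, so it never exceeds the first line.

At $\beta=0$ the set $\{Y\}$ is excluded and the maximum is $a$. The term $a(1+2\beta^2)\ge a$ can therefore be ignored when minimizing over $\beta$. The second term of the first line is at least the second term of the second line, and its minimum is $\kappa+a/2$. Hence

$$\frac{D_{*,\mathcal B}^2}{\tau^2}=\min\Big[a,\ \kappa+\frac a2,\ \min_\beta\max\Big\{a(4\beta^2-2\beta+1),\ \kappa+\frac a2(3\beta^2-2\beta+1)\Big\}\Big].$$

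This is strictly increasing in $a$ and equals 1 at

$$a^*=\max\Big[1,\ 2(1-\kappa),\ \max_\beta\min\Big\{\frac1{4\beta^2-2\beta+1},\ \frac{2(1-\kappa)}{3\beta^2-2\beta+1}\Big\}\Big].$$

The two ratios are unimodal, with maxima $4/3$ at $\beta=1/4$ and $3(1-\kappa)$ at $\beta=1/3$ respectively. At $\beta=1/4$ the second ratio is $32(1-\kappa)/11$, so the inner maximum is $4/3$ if $\kappa\le13/24$. At $\beta=1/3$ the first ratio is $9/7$, so the inner maximum is $3(1-\kappa)$ if $\kappa\ge4/7$.

For intermediate $\kappa$ the maximum is attained where the ratios cross in $[1/4,1/3]$. With $p=\sqrt{2\kappa-1}$ and $q=\sqrt{4-6\kappa}$, the crossing is at $\beta=p/(p+q)$. Since $3p^2+q^2=1$, the common value is $(p+q)^2$. Taking the outer maximum gives the five cases. ∎

#### A.5.3. Proof of part (c)

The oracle has power tending to 1 by part (a). Since $a\ge1$ and $\kappa=\frac12$, we have $\kappa\tau^2\le\nu^2$. Equation (A.5) then gives

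$$A_S^2\le n\mu^2+\min\{-2t(\nu-u),\ 2tu\}.$$

Take $b=\beta\mu$ with $\beta=1/(2n+2)$. Suppose that $S$ contains $k$ of the $X$-coordinates and $l$ of the $Y$-coordinates, and put $h=k(1-\beta)-l\beta$. Then

$$2t(\nu-u)=2\mu^2\beta h,\qquad2tu=\mu^2(1-2\beta)h.$$

If $k\ge1$, then $h\ge\frac12$. If $k=0$, then $h\le-\beta$. As $1-2\beta\ge\frac12$, in both cases $A_S^2\le n\mu^2-\mu^2\beta/2$. Therefore

$$D_{*,\mathcal B}(\theta)^2\le a\Big\{1-\frac1{4n(n+1)}\Big\}\tau^2 .$$

The coefficient of $\tau^2$ is less than 1 for the stated values of $a$, so corollary 1(b) applies. ∎
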